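\documentclass[11pt,onecolumn,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[noadjust]{cite}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\allowdisplaybreaks[2]

\title{A Short Proof of the Trace-Distance Exponents\\
for Quantum Covering Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the exact reliability functions and strong converse
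exponents found by Cheng, Gao, Li, and Qiu for soft covering with independent
codewords, uniform convex splitting, privacy amplification, and Haar
partial-trace decoupling. The sources are finite dimensional and i.i.d., and
the error is the expected trace distance. As in their work, the reliability
formula for privacy amplification concerns independent random binning into at
least two bins, and its strong converse formula concerns all two-universal
ensembles. The other reliability formulas exclude the product inputs for
which the error is zero. For the first three tasks, we bound the error from
below with an ordered product of contractions whose expectation is known in
closed form. For decoupling, one integration by parts on the unitary group
suffices. We use no Rosenthal or Khintchine inequality, no interpolation, and
no exponent theorem for composite hypothesis testing.
\end{abstract}

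\section{Introduction}

In a covering problem, one part of a bipartite state is processed so that it
comes close to a prescribed state and becomes almost independent of the other
part. We consider four such problems.

\begin{itemize}
\item \textbf{Classical-quantum (c-q) soft covering.}
The outputs of a c-q channel are averaged over a random codebook, and the
result should be close to the mean output~\cite{AW02,CG24}.

\item \textbf{Privacy amplification against quantum side information.}
A classical source is hashed to a key that should look uniform to a quantum
adversary~\cite{RK05}.

\item \textbf{Convex splitting.}
A correlated register is hidden at a random position among independent copies
of a reference state~\cite{ADJ17}.

\item \textbf{Partial-trace decoupling.}
A system is rotated by a Haar-random unitary, and one tensor factor is
discarded~\cite{DBWR14}.
\end{itemize}
Let $\Delta_n$ be the expected trace-distance error for $n$ independent and
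identically distributed (i.i.d.) copies of the source. The reliability
function is the exponential decay rate of $\Delta_n$, and the strong converse
exponent is that of $1-\Delta_n$.

Lower bounds on these rates were obtained in
\cite{CG24,CG23,Dup23,SGC22,CDG24}, and Yagli and Cuff determined the
reliability function of classical soft covering~\cite{YC19}. Cheng, Gao, Li,
and Qiu~\cite{CGLQ} showed that the quantum bounds are tight. Their formulas
are listed in Table~\ref{tab:exponents}. The hard part of their proof is the
lower bound on $\Delta_n$. It uses the noncommutative Rosenthal
inequality~\cite{JX08} at arbitrarily high orders, complex interpolation in
weighted $L_p$ spaces, and a comparison of Haar and Gaussian matrices. The
resulting bound is evaluated through a composite testing exponent derived
from~\cite{HT16,MO15}.

For privacy amplification there is a second proof, due to Regula and
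Cheng~\cite{RC26}. It adapts the fourth-moment method of Haagerup and
Musat~\cite{HM07} and then also appeals to composite testing~\cite{HT16}. Its
reliability formula extends to four-wise independent hashing, which we do not
consider.

In this paper, we prove all the formulas of Table~\ref{tab:exponents} by a
more direct route. The lower bounds on $\Delta_n$ rest on three observations.

First, the trace norm can be bounded from below by pairing with any
contraction, self-adjoint or not. For convex splitting we take
\[
W=(\id+\zeta T_1)(\id+\zeta T_2)\cdots(\id+\zeta T_M),
\qquad |1+\zeta|=1,
\]
where $T_j$ is a test on the $j$th register and the side information. The
factors do not commute. However, the test can be padded so that its average
over the register is a multiple of the identity. Each averaged factor is then
a scalar, and the expectation of $W$ can be read off. A product of Poisson
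length does the same for random binning. Thus three of the four lower bounds
need no moment estimate or truncation. The operator $W$ is modeled on the
Riesz-type products of Salem and Zygmund~\cite{SZ47}, and Poisson sampling was
used for classical soft covering in~\cite{YC19}.

Second, the centered partial trace of a Haar-rotated test is an eigenfunction
of the Laplacian on the unitary group, and it controls its own squared
gradient. Integration by parts therefore bounds all its moments at once. This
technique is familiar from matrix concentration~\cite{MJCFT14,HTr21}.

Third, tensor products of tests are tests, so the attainable pairs of testing
rates have a convex closure. The minimax theorem then supplies the tests we
need, with no large-deviation theorem and no differentiability in the R\'enyi
order. The argument is patterned on the convex-duality proof of Cram\'er's
theorem~\cite{CP11}, and it uses the pinching estimate of~\cite{HT16}, which
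we reprove.

The upper bound on $\Delta_n$ and both bounds on $1-\Delta_n$ are proved once
for all four tasks. This part follows ideas from \cite{CGLQ,RC26,RT26,Wil26},
which are credited where they occur. Apart from textbook tools, we assume only
the three published facts in Proposition~\ref{prop:known}.

\begin{table}[ht]
\centering
\caption{The exponents of Cheng, Gao, Li, and Qiu.}
\label{tab:exponents}
\small
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Task}&\textbf{Reliability function}&\textbf{Strong converse exponent}\\
\midrule
Soft covering (Theorem~\ref{thm:sc})
&$\displaystyle\max_{1\le\alpha\le2}\tfrac{\alpha-1}{\alpha}
 \bigl(R-I_\alpha^*(X:E)_\rho\bigr)$
&$\displaystyle\max_{0\le s\le1}(1-s)\bigl(I_s(X:E)_\rho-R\bigr)$\\
Convex splitting (Theorem~\ref{thm:cs})
&$\displaystyle\max_{1\le\alpha\le2}\tfrac{\alpha-1}{\alpha}
 \bigl(R-D_\alpha^*(\rho_{AB}\|\tau_A)\bigr)$
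&$\displaystyle\max_{0\le s\le1}(1-s)\bigl(D_s(\rho_{AB}\|\tau_A)-R\bigr)$\\
Privacy amplification (Theorem~\ref{thm:pa})
&$\displaystyle\max_{1\le\alpha\le2}\tfrac{\alpha-1}{\alpha}
 \bigl(H_\alpha^*(X|E)_\rho-R\bigr)$
&$\displaystyle\max_{0\le s\le1}(1-s)\bigl(R-H_s(X|E)_\rho\bigr)$\\
Decoupling (Theorem~\ref{thm:dec})
&$\displaystyle\max_{1\le\alpha\le2}\tfrac{\alpha-1}{\alpha}
 \bigl(H_\alpha^*(A|E)_\rho-\log\tfrac ck\bigr)$
&$\displaystyle\max_{0\le s\le1}(1-s)\bigl(\log\tfrac ck-H_s(A|E)_\rho\bigr)$\\
\bottomrule
\end{tabular}
\par\smallskip
{\raggedright
Here $R$ is the rate of the codebook, the registers, or the key. The retained
and discarded dimensions per copy are $c\ge2$ and $k\ge1$. In the third row,
the reliability formula is for independent random binning into at least two
bins, and the strong converse formula is for any universal$_2$ ensemble. In
the other rows, the reliability formula excludes the inputs for which
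$\Delta_n$ vanishes identically.\par}
\end{table}

Section~\ref{sec:prelim} contains the arguments shared by all tasks.
Sections~\ref{sec:sc}--\ref{sec:dec} treat the tasks in turn.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
All alphabets and dimensions are finite, logarithms are natural, and
$[u]_+=\max\{u,0\}$. We omit tensor factors that are identity operators or
identity maps. The maximally mixed state is $\pi_A$, and $\|\cdot\|_p$ is the
Schatten norm. A \emph{test} is an operator $0\le T\le\id$, and a
\emph{contraction} is an operator with $\|W\|_\infty\le1$. For
$\rho,\sigma\ge0$, the testing cost is
\[
\Tr\rho\wedge\sigma:=\min_{0\le T\le\id}\{\Tr\rho(\id-T)+\Tr\sigma T\}.
\]
For a state $\tau$ on $A$, put $\cE_\tau(S):=\Tr_A(\tau S)$. This map is
positive and unital, and $\cE_\tau(PSQ)=P\cE_\tau(S)Q$ whenever $P$ and $Q$
act trivially on $A$.

For states with $\supp\rho\subseteq\supp\sigma$, the sandwiched and Petz
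R\'enyi divergences are
\begin{align*}
D_\alpha^*(\rho\|\sigma)&:=\frac1t\log
 \bigl\|\sigma^{-t/2}\rho\,\sigma^{-t/2}\bigr\|_\alpha,
 &&\alpha>1,\quad t=\frac{\alpha-1}{\alpha},\\
D_s(\rho\|\sigma)&:=\frac1{s-1}\log\Tr\rho^s\sigma^{1-s},&&0\le s<1.
\end{align*}
Powers are taken on supports, and $D_\alpha^*=\infty$ if the inclusion fails.
The letter $t$ always denotes $(\alpha-1)/\alpha$. At order one, both
divergences equal the relative entropy. We write
\[
D_\alpha^*(\rho_{AB}\|\tau_A):=\inf_{\eta_B}
 D_\alpha^*(\rho_{AB}\|\tau_A\otimes\eta_B),\qquad
D_s(\rho_{AB}\|\tau_A):=D_s(\rho_{AB}\|\tau_A\otimes\rho_B),
\]
where $\eta_B$ ranges over states. Finally,
\[
I_\alpha^*(A:B)_\rho:=D_\alpha^*(\rho_{AB}\|\rho_A),\qquad
H_\alpha^*(A|B)_\rho:=\log|A|-D_\alpha^*(\rho_{AB}\|\pi_A),
\]
and $I_s$, $H_s$ are defined in the same way from $D_s$.

\begin{proposition}[Known results]\label{prop:known}
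Let $\alpha>1$, and let $\rho,\sigma,\rho_{AB},\tau_A$ be states with
$\supp\rho\subseteq\supp\sigma$ and $\supp\rho_A\subseteq\supp\tau_A$.
\begin{enumerate}
\item Data processing~\cite{Bei13,FL13}. Applying one channel to both $\rho$
and $\sigma$ does not increase $D_\alpha^*(\rho\|\sigma)$.
\item Additivity~\cite{HT16}. For all $n\ge1$,
$D_\alpha^*(\rho_{AB}^{\otimes n}\|\tau_A^{\otimes n})
=nD_\alpha^*(\rho_{AB}\|\tau_A)$.
\item Weighted Chernoff exponent~\cite{HMO08}. For every $\ell\in\mathbb R$,
\begin{equation}\label{eq:chernoff}
\lim_{n\to\infty}-\frac1n\log
\Tr\rho^{\otimes n}\wedge e^{n\ell}\sigma^{\otimes n}
=\max_{0\le s\le1}(1-s)\bigl(D_s(\rho\|\sigma)-\ell\bigr).
\end{equation}
\end{enumerate}
\end{proposition}
Multiplying the weight $e^{n\ell}$ by $\theta\ge1$ multiplies the cost by a
number in $[1,\theta]$. Hence \eqref{eq:chernoff} also holds for weights
$e^{n\ell+o(n)}$.

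For the rest of this section, fix a state $\rho=\rho_{AB}$ and a full-rank
state $\tau=\tau_A$. Set $\sigma:=\tau\otimes\rho_B$ and
\[
\mathsf E(\ell):=\max_{1\le\alpha\le2}\frac{\alpha-1}{\alpha}
 \bigl(\ell-D_\alpha^*(\rho\|\tau)\bigr),\qquad
\varGamma(\ell):=\max_{0\le s\le1}(1-s)\bigl(D_s(\rho\|\tau)-\ell\bigr).
\]

\subsection{Covering schemes}
Each task applies a channel $\Phi$ from $A$ to an output system $O$ and aims
at a fixed state $\nu$ on $O$. The channel may depend on a random seed, and
the error is
\[
\Delta:=\tfrac12\E\|\Phi(\rho)-\nu\otimes\rho_B\|_1.
\]
Operators $W$ on $OB$ may also depend on the seed. With $\Phi^*$ the adjoint
of $\Phi$, define
\[
\Psi(W):=\E\,\Phi^*(W),\qquad \cE_\nu(W):=\E\Tr_O(\nu W),\qquad
\cL(W):=\Psi(W)-\cE_\nu(W).
\]
Then $\cL$ annihilates operators that act only on $B$, and
\begin{equation}\label{eq:pairing}
\Tr\rho\,\cL(W)=\E\Tr\bigl[(\Phi(\rho)-\nu\otimes\rho_B)W\bigr].
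\end{equation}
In particular, $|\Tr\rho\,\cL(W)|\le2\Delta$ for every contraction $W$.
Moreover, $\Delta$ is the maximum of $\Tr\rho\,\cL(\Pi)$ over tests $\Pi$, so
\begin{equation}\label{eq:helstrom}
1-\Delta=\min_{0\le\Pi\le\id}
\bigl\{\Tr\rho\,\Psi(\id-\Pi)+\Tr\rho_B\,\cE_\nu(\Pi)\bigr\}.
\end{equation}

Each task also has a map $\cK$ that turns an input test into a counting
observable on the output. In convex splitting, for example, $\cK(T)$ is the
sum of $T$ over all registers.

\begin{definition}[Covering scheme]\label{def:scheme}
Let $\cK$ be a completely positive map from $A$ to $O$, possibly depending on
the seed. Put $\cG:=\cL\circ\cK$ and $\varphi(x):=2x/(1+x)$. We call
$(\Phi,\nu,\cK)$ a covering scheme with reference $\tau$ and weight $m>0$ if,
for all $W$ on $OB$, all self-adjoint $S$ on $AB$, and all tests $T$ on $AB$,
\begin{align}
&\cE_\nu\bigl(W\cK(S)\bigr)=m\,\cE_\tau\bigl(\Psi(W)S\bigr),
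 \tag{S1}\label{S1}\\
&\cG(T)\le T\quad\text{and}\quad
 \cE_\tau\bigl(\cG(S)S\bigr)\le2\,\cE_\tau(S^2),\tag{S2}\label{S2}\\
&\Psi\bigl(\varphi(\cK(T))\bigr)\ge T.\tag{S3}\label{S3}
\end{align}
A sequence of schemes has rate $\ell\in\mathbb R$ if its $n$th member has
reference $\tau^{\otimes n}$ and weight $m_n$ with $n^{-1}\log m_n\to\ell$.
The error of that member on $\rho^{\otimes n}$ is denoted by $\Delta_n$.
\end{definition}

Taking $W=\id$ in \eqref{S1} gives $\cE_\nu(\cK(S))=m\cE_\tau(S)$. The
function $\varphi$ is operator monotone on $[0,\infty)$, and $\varphi(x)\ge x$
on $[0,1]$. We can therefore check \eqref{S3} through the implication
\begin{equation}\label{eq:monotone}
K\ge T\ \text{ and }\ 0\le T\le\id\quad\Longrightarrow\quad\varphi(K)\ge T.
\end{equation}

In privacy amplification, $A$ and $O$ are classical, and we admit only
operators that are block diagonal in these registers. The proofs in this
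section apply unchanged, since every operator they construct is then block
diagonal.

\subsection{Lemmas for the strong converse exponent}
The first lemma is a Bessel inequality. Versions for the individual tasks
appear in~\cite{CGLQ}, and Wilde proved one for convex
splitting~\cite[Lemma~3.2]{Wil26}.

\begin{lemma}\label{lem:bessel}
In a covering scheme, let $\Pi$ attain \eqref{eq:helstrom}, and put
$S=\cL(\Pi)$. Then
\[
-\id\le S\le\id,\qquad\Tr\rho S=\Delta,\qquad
m\,\cE_\tau(S^2)\le2\,\cE_\nu(\Pi).
\]
\end{lemma}
\begin{proof}
The operator $S$ is a difference of two tests, and $\Tr\rho S=\Delta$ by the
choice of $\Pi$. Let $Y=\cK(S)-m\cE_\tau(S)$. By \eqref{S1},
$\cE_\nu(WY)=m\cE_\tau(\cL(W)S)$ for every $W$. The choice $W=\Pi$ gives
$\cE_\nu(\Pi Y)=m\cE_\tau(S^2)$, and taking adjoints gives the same value for
$\cE_\nu(Y\Pi)$. The choice $W=Y$ and \eqref{S2} give
$\cE_\nu(Y^2)\le2m\cE_\tau(S^2)$. Hence
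\[
0\le\cE_\nu\bigl((\Pi-Y/2)^2\bigr)\le\cE_\nu(\Pi)-\tfrac m2\,\cE_\tau(S^2).
\qedhere
\]
\end{proof}

The lower bound in the next lemma uses the test $S^2$, as in~\cite{CGLQ}. The
upper bound uses an operator inequality in the spirit of Hayashi and
Nagaoka~\cite{HN03}.

\begin{lemma}[Testing comparison]\label{lem:strong}
Every covering scheme satisfies
\[
\tfrac14\Tr\rho\wedge m\sigma\le1-\Delta\le5\Tr\rho\wedge m\sigma.
\]
Consequently, $-n^{-1}\log(1-\Delta_n)\to\varGamma(\ell)$ for every sequence
of schemes of rate $\ell$.
\end{lemma}
\begin{proof}
Let $S$ be as in Lemma~\ref{lem:bessel}. Then $\Tr\rho S^2\ge\Delta^2$, and
\eqref{eq:helstrom} gives
$m\Tr\sigma S^2\le2\Tr\rho_B\cE_\nu(\Pi)\le2(1-\Delta)$. The test $S^2$
therefore has cost at most $1-\Delta^2+2(1-\Delta)\le4(1-\Delta)$.

Conversely, let $T$ be any test on $AB$. Put $K=\cK(T)$ and
$\Pi'=4K(\id+K)^{-2}$. Then $\Pi'$ is a test, $\Pi'\le4K$, and
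\[
\id-\Pi'=(\id-K)^2(\id+K)^{-2}\le(\id-K)^2(\id+K)^{-1}=\id+K-2\varphi(K).
\]
We have $\cE_\nu(K)=m\cE_\tau(T)$, so \eqref{S2} gives
$\Psi(K)\le T+m\cE_\tau(T)$. Together with \eqref{S3}, this yields
\[
\Psi(\id-\Pi')\le\id-T+m\cE_\tau(T),\qquad\cE_\nu(\Pi')\le4m\cE_\tau(T).
\]
By \eqref{eq:helstrom}, $1-\Delta\le\Tr\rho(\id-T)+5m\Tr\sigma T$. Minimizing
over $T$ proves the upper bound. The limit follows from \eqref{eq:chernoff}.
\end{proof}

\subsection{Lemmas for the reliability function}
Measuring $S$ recovers the achievable exponents of
\cite{CG24,CG23,Dup23,CDG24}. For hashing and decoupling, such bounds were
derived from measured quantities in~\cite{RT26,RC26}.

\begin{lemma}[Direct bound]\label{lem:direct}
For $1\le\alpha\le2$, every covering scheme satisfies
$\Delta\le(2/m)^te^{tD_\alpha^*(\rho\|\tau)}$. Consequently,
$\liminf_n-n^{-1}\log\Delta_n\ge\mathsf E(\ell)$ for every sequence of schemes
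of rate $\ell$.
\end{lemma}
\begin{proof}
The case $\alpha=1$ says that $\Delta\le1$. Otherwise, take a state $\eta$ on
$B$ with $D_\alpha^*(\rho\|\tau\otimes\eta)<\infty$. Measure the observable
$S$ of Lemma~\ref{lem:bessel}, and let $p_i$ and $q_i$ be the probabilities of
its eigenvalue $s_i$ in the states $\rho$ and $\tau\otimes\eta$. Since
$1/t\ge2$ and $|s_i|\le1$, we have
$\sum_iq_i|s_i|^{1/t}\le\Tr\eta\,\cE_\tau(S^2)\le2/m$. H\"older's inequality
and data processing give
\[
\Delta=\sum_ip_is_i
\le\Bigl(\sum_ip_i^\alpha q_i^{1-\alpha}\Bigr)^{1/\alpha}
   \Bigl(\sum_iq_i|s_i|^{1/t}\Bigr)^t
\le e^{tD_\alpha^*(\rho\|\tau\otimes\eta)}(2/m)^t.
\]
Now optimize over $\eta$. The second claim follows by additivity.
\end{proof}

For each task, we will bound $\Delta$ from below in terms of an arbitrary
projection $T$ with $m\cE_\tau(T)\le\beta\id$. The following lemma provides
the projections.

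\begin{lemma}[Choice of tests]\label{lem:tests}
Let $n^{-1}\log m_n\to\ell\in\mathbb R$ and $\varepsilon>0$. There are
projections $T_n$ on $A^nB^n$ and numbers $\beta_n\ge1$ such that
\begin{equation}\label{eq:tests}
m_n\,\cE_{\tau^{\otimes n}}(T_n)\le\beta_n\id,\qquad
\limsup_{n\to\infty}-\frac1n\log\frac{g_n}{\sqrt{\beta_n}}
\le\mathsf E(\ell)+\varepsilon,
\end{equation}
where $g_n=\Tr\rho^{\otimes n}T_n$. If $\rho\ne\sigma$, they can instead be
chosen so that \eqref{eq:tests} holds with
$g_n=|\Tr(\rho^{\otimes n}-\sigma^{\otimes n})T_n|$.
\end{lemma}
\begin{proof}
For a projection $T$ on $A^NB^N$, put $a(T)=\Tr\rho^{\otimes N}T$ and
$b(T)=\|\cE_{\tau^{\otimes N}}(T)\|_\infty$. Let $\Omega\subset\mathbb R^2$ be
the closure of the set of all points
\[
(x,y)=N^{-1}\bigl(\log a(T),\log b(T)\bigr),\qquad N\ge1,\quad a(T)>0.
\]
Both $a$ and $b$ are multiplicative under tensor products. If $T$ and $T'$
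have lengths $N$ and $N'$, then $T^{\otimes N'}\otimes T'^{\otimes N}$ gives
the midpoint of their two points. Thus $\Omega$ is convex.

\emph{Pinching.} We claim that
\begin{equation}\label{eq:support}
\sup_\Omega\,(x-ty)\ge tD_\alpha^*(\rho\|\tau),\qquad1\le\alpha\le2.
\end{equation}
For $\alpha=1$, take $T=\id$. For $\alpha>1$, fix $N$ and put
$v=(N+1)^{|AB|^2}$. The permutation-invariant operators on $A^NB^N$ form a
$*$-algebra of dimension at most $v$, and so do those on $B^N$. Write the
latter algebra as $\bigoplus_j\mathbb M_{d_j}\otimes\id_{r_j}$. The universal
state $\eta=(\sum_jd_j)^{-1}\bigoplus_j\id_{d_j}\otimes\id_{r_j}/r_j$ belongs
to it and has full rank. Every $Q\ge0$ in this algebra satisfies
$\|Q\|_\infty\le v\Tr\eta Q$.

Let $\omega=\tau^{\otimes N}\otimes\eta$, and let
$\hat\rho=\sum_PP\rho^{\otimes N}P$, where $P$ runs over the spectral
projections of $\omega$. Let $T_i$ be the nonzero joint spectral projections
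of the commuting operators $\hat\rho$ and $\omega$. They are permutation
invariant and linearly independent, so there are at most $v$ of them. In
particular, the pinching inequality gives $\rho^{\otimes N}\le v\hat\rho$.
Also $\Tr\hat\rho T_i=a(T_i)$. Since $\cE_{\tau^{\otimes N}}(T_i)$ is
permutation invariant, $q_i:=\Tr\omega T_i\ge b(T_i)/v$. By additivity,
\[
e^{NtD_\alpha^*(\rho\|\tau)}
\le\bigl\|\omega^{-t/2}\rho^{\otimes N}\omega^{-t/2}\bigr\|_\alpha
\le v\bigl\|\hat\rho\,\omega^{-t}\bigr\|_\alpha
=v\Bigl(\sum_i\bigl(a(T_i)q_i^{-t}\bigr)^\alpha\Bigr)^{1/\alpha}
\le v^3\max_i\frac{a(T_i)}{b(T_i)^t}.
\]
Take logarithms, divide by $N$, and let $N\to\infty$ to obtain
\eqref{eq:support}.

\emph{Minimax.} The function $x-t(\ell+y)$ is affine in $(x,y)\in\Omega$ and
in $t\in[0,\frac12]$, and this interval is compact. The minimax
theorem~\cite{Sion58} and \eqref{eq:support} give
\[
\sup_\Omega\bigl(x-\tfrac12[\ell+y]_+\bigr)
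=\sup_\Omega\min_{0\le t\le1/2}\bigl(x-t(\ell+y)\bigr)
=\min_{0\le t\le1/2}\sup_\Omega\bigl(x-t(\ell+y)\bigr)\ge-\mathsf E(\ell).
\]
Choose a projection $T$, of some length $N$, whose point satisfies
$x-\frac12[\ell+y]_+\ge-\mathsf E(\ell)-\varepsilon$. Put
$T_n=T^{\otimes\lfloor(n-1)/N\rfloor}\otimes\id$ and
$\beta_n=\max\{1,m_nb(T_n)\}$. Then $n^{-1}\log a(T_n)\to x$ and
$n^{-1}\log\beta_n\to[\ell+y]_+$, which proves the first assertion.

\emph{Centering.} If $\rho\ne\sigma$, choose a projection $P$ on $AB$ with
$\kappa:=\Tr(\rho-\sigma)P>0$. The projection $T_n$ acts as the identity on
the last copy. Replace that factor by $P$ to obtain a projection
$T_n'\le T_n$. With $\delta_n=\rho^{\otimes n}-\sigma^{\otimes n}$, we have
\[
\Tr\delta_nT_n'-(\Tr\sigma P)\Tr\delta_nT_n=\kappa\,a(T_n).
\]
So $|\Tr\delta_nT_n|$ or $|\Tr\delta_nT_n'|$ is at least $\kappa a(T_n)/2$.
Use the corresponding projection, with the same $\beta_n$.
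\end{proof}

Finally, we record the factors of our products. Given $\beta\ge1$, choose
$\zeta\in\mathbb C$ with $|1+\zeta|=1$ and $|\zeta|=\beta^{-1/2}$. Then
\begin{equation}\label{eq:zeta}
\operatorname{Re}\zeta=-\frac1{2\beta},\qquad
\|\id+\zeta T\|_\infty\le1\quad\text{for every test }T.
\end{equation}
Indeed, $\id+\zeta T$ is normal, and its eigenvalues lie on the chord of the
unit circle from $1$ to $1+\zeta$.

\section{Classical-quantum soft covering}\label{sec:sc}

\subsection{Problem statement and main result}
\begin{definition}[Soft covering]
Let $\rho_{XE}=\sum_xP_X(x)|x\rangle\langle x|\otimes\rho_E^x$, and sample
$X(1),\dots,X(M)$ independently from $P_X$. The soft-covering error is
\[
\Delta=\frac12\E\Bigl\|\frac1M\sum_{j=1}^M\rho_E^{X(j)}-\rho_E\Bigr\|_1.
\]
\end{definition}
Let $\Delta_n$ be the error for $\rho_{XE}^{\otimes n}$ with $M_n\ge1$
codewords.

\begin{theorem}[\cite{CGLQ}]\label{thm:sc}
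If $n^{-1}\log M_n\to R\ge0$, then
\[
\lim_{n\to\infty}-\frac1n\log(1-\Delta_n)
=\max_{0\le s\le1}(1-s)\bigl(I_s(X:E)_\rho-R\bigr).
\]
If $\rho_{XE}=\rho_X\otimes\rho_E$, then $\Delta_n=0$. Otherwise,
\[
\lim_{n\to\infty}-\frac1n\log\Delta_n
=\max_{1\le\alpha\le2}\frac{\alpha-1}{\alpha}
 \bigl(R-I_\alpha^*(X:E)_\rho\bigr).
\]
\end{theorem}

\subsection{Reduction to convex splitting}
As noted in~\cite{CGLQ}, soft covering is convex splitting with a classical
register.
\begin{proof}[Proof of Theorem~\ref{thm:sc}]
Take $A=X$, $B=E$, and $\tau=\rho_X$ in Definition~\ref{def:cs} below. The
operator $\Phi(\rho)-\tau^{\otimes M}\otimes\rho_E$ is then the direct sum,
over $(x_1,\dots,x_M)$, of the operators
$P_X(x_1)\cdots P_X(x_M)\,(M^{-1}\sum_j\rho_E^{x_j}-\rho_E)$. So the two
errors agree at every blocklength, and Theorem~\ref{thm:cs} applies.
\end{proof}

\section{Convex splitting}\label{sec:cs}

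\subsection{Problem statement and main result}
\begin{definition}[Uniform convex splitting]\label{def:cs}
Let $\rho_{AB}$ and $\tau_A$ be states with
$\supp\rho_A\subseteq\supp\tau_A$, and let $A_1,\dots,A_M$ be copies of $A$.
The splitting channel and its error are given by
\[
\Phi(\rho)=\frac1M\sum_{j=1}^M\rho_{A_jB}\otimes\bigotimes_{i\ne j}\tau_{A_i},
\qquad
\Delta=\frac12\bigl\|\Phi(\rho)-\tau^{\otimes M}\otimes\rho_B\bigr\|_1.
\]
\end{definition}
Let $\Delta_n$ be the error for $\rho^{\otimes n}$ and $\tau^{\otimes n}$ with
$M_n\ge1$ registers.

\begin{theorem}[\cite{CGLQ}]\label{thm:cs}
If $\supp\rho_A\subseteq\supp\tau_A$ and $n^{-1}\log M_n\to R\ge0$, then
\begin{equation}\label{eq:cs-strong}
\lim_{n\to\infty}-\frac1n\log(1-\Delta_n)
=\max_{0\le s\le1}(1-s)\bigl(D_s(\rho_{AB}\|\tau_A)-R\bigr).
\end{equation}
If $\rho_{AB}=\tau_A\otimes\rho_B$, then $\Delta_n=0$. Otherwise,
\begin{equation}\label{eq:cs-rel}
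\lim_{n\to\infty}-\frac1n\log\Delta_n
=\max_{1\le\alpha\le2}\frac{\alpha-1}{\alpha}
 \bigl(R-D_\alpha^*(\rho_{AB}\|\tau_A)\bigr).
\end{equation}
\end{theorem}
Replacing $A$ by $\supp\tau$ changes none of these quantities, so we assume
that $\tau$ has full rank.

\subsection{The strong converse exponent}
\begin{proof}[Proof of \eqref{eq:cs-strong}]
Write $S_j$ for the copy of $S$ on $A_jB$. We check
Definition~\ref{def:scheme} with
\[
\nu=\tau^{\otimes M},\qquad\cK(S)=\sum_jS_j,\qquad m=M.
\]
Let $W^{(j)}$ be the operator on $A_jB\cong AB$ obtained from $W$ by applying
$\cE_\tau$ to every $A_i$ with $i\ne j$. Then $\Psi(W)=M^{-1}\sum_jW^{(j)}$
and $\cE_\nu(WS_j)=\cE_\tau(W^{(j)}S)$, which gives \eqref{S1}. Next,
$\Psi(\cK(S))=S+(M-1)\cE_\tau(S)$. Hence
\[
\cG(S)=S-\cE_\tau(S),\qquad
\cE_\tau(\cG(S)S)=\cE_\tau(S^2)-\cE_\tau(S)^2,
\]
which gives \eqref{S2}. Finally, $\cK(T)\ge T_j$ for each $j$. By
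\eqref{eq:monotone}, $\varphi(\cK(T))^{(j)}\ge T$, which gives \eqref{S3}. Now
apply Lemma~\ref{lem:strong} with $\ell=R$.
\end{proof}

\subsection{The reliability function}
\begin{lemma}\label{lem:cs}
If $T$ is a test with $M\cE_\tau(T)\le\beta\id$ and $\beta\ge1$, then
\[
\Delta\ge\frac{|\Tr(\rho-\tau\otimes\rho_B)T|}{6\sqrt\beta}.
\]
\end{lemma}
\begin{proof}
Let $b=\|\cE_\tau(T)\|_\infty\le\min\{1,\beta/M\}$. The padded operator
$Q=\frac12(T+b\id-\cE_\tau(T))$ is a test, and $\cE_\tau(Q)=\frac b2\id$. With
$\zeta$ as in \eqref{eq:zeta}, define the contraction
\[
W=(\id+\zeta Q_1)(\id+\zeta Q_2)\cdots(\id+\zeta Q_M).
\]
Only the $i$th factor acts on $A_i$. Applying $\cE_\tau$ to $A_i$ therefore
replaces that factor by the scalar $w=1+\zeta b/2$. It follows that
$\Psi(W)=w^{M-1}(\id+\zeta Q)$ and $\cE_\nu(W)=w^M\id$, so
\[
\cL(W)=\tfrac12\zeta w^{M-1}\bigl(T-\cE_\tau(T)\bigr).
\]
Since $|w|\ge\operatorname{Re}w=1-b/(4\beta)\ge1-1/(4M)$, we have
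$|w|^{M-1}\ge3/4$. Thus
\[
2\Delta\ge|\Tr\rho\,\cL(W)|
\ge\frac3{8\sqrt\beta}\,|\Tr(\rho-\tau\otimes\rho_B)T|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:cs-rel}]
Apply Lemma~\ref{lem:cs} to the projections from the second assertion of
Lemma~\ref{lem:tests}, with $m_n=M_n$. This gives
$\limsup_n-n^{-1}\log\Delta_n\le\mathsf E(R)+\varepsilon$ for every
$\varepsilon>0$. Lemma~\ref{lem:direct} gives the matching lower bound.
\end{proof}

\section{Privacy amplification}\label{sec:pa}

\subsection{Problem statement and main result}
For an operator $S=\sum_x|x\rangle\langle x|\otimes S_x$, we call the $S_x$
its blocks. A c-q state $\rho_{XE}$ has blocks $\rho_x=P_X(x)\rho_E^x$.

\begin{definition}[Privacy amplification]
Let $f:\mathcal X\to\mathcal Z$ be a random function, with $|\mathcal Z|=M$.
Let $\mathcal R_f(S)$ be the operator on $ZE$ with blocks
$\sum_{x:f(x)=z}S_x$. The error is
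\begin{equation}\label{eq:pa-error}
\Delta=\frac12\E\|\mathcal R_f(\rho_{XE})-\pi_Z\otimes\rho_E\|_1
=\frac12\sum_z\E\Bigl\|\sum_x\Bigl(1_{\{f(x)=z\}}-\frac1M\Bigr)\rho_x\Bigr\|_1.
\end{equation}
The ensemble is universal$_2$ if $\Pr\{f(x)=f(y)\}\le1/M$ whenever $x\ne y$.
It is independent random binning if the values $f(x)$ are independent and
uniform.
\end{definition}
Let $\Delta_n$ be the error for $\rho_{XE}^{\otimes n}$ and a random function
$f_n$ from $\mathcal X^n$ to a set of size $M_n$.

\begin{theorem}[\cite{CGLQ}; see also \cite{RC26}]\label{thm:pa}
If every $f_n$ is universal$_2$ and $n^{-1}\log M_n\to R\ge0$, then
\begin{align}
\lim_{n\to\infty}-\frac1n\log(1-\Delta_n)
&=\max_{0\le s\le1}(1-s)\bigl(R-H_s(X|E)_\rho\bigr),\label{eq:pa-strong}\\
\liminf_{n\to\infty}-\frac1n\log\Delta_n
&\ge\max_{1\le\alpha\le2}\frac{\alpha-1}{\alpha}
 \bigl(H_\alpha^*(X|E)_\rho-R\bigr).\label{eq:pa-rel}
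\end{align}
For independent random binning with $M_n\ge2$ for all large $n$, the lower
limit in \eqref{eq:pa-rel} is a limit, and equality holds.
\end{theorem}

\subsection{The direct bound and the strong converse exponent}
\begin{proof}[Proof of \eqref{eq:pa-strong} and \eqref{eq:pa-rel}]
We check Definition~\ref{def:scheme}, for block-diagonal operators, with
\[
\Phi=\cK=\mathcal R_f,\qquad\nu=\pi_Z,\qquad\tau=\pi_X,\qquad m=|\mathcal X|/M.
\]
Here $\Psi(W)_x=\E\,W_{f(x)}$, so both sides of \eqref{S1} equal
$M^{-1}\sum_x\E\,W_{f(x)}S_x$. Since $\cK(T)_{f(x)}\ge T_x$, condition
\eqref{S3} follows from \eqref{eq:monotone}. For \eqref{S2}, note that
\[
\cG(S)_x=\sum_yG_{xy}S_y,\qquad G_{xy}:=\Pr\{f(x)=f(y)\}-\frac1M.
\]
By universality, the matrix $\id-G$ has nonnegative entries, so $\cG(T)\le T$.
Moreover, $G\ge0$, because $G$ is the Gram matrix of the random vectors
$(1_{\{f(x)=z\}}-1/M)_z$. By the Perron--Frobenius theorem, the norm of
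$\id-G$ equals its largest eigenvalue, which is at most one. We obtain
$G\le2\id$, a bound observed in~\cite{CGLQ}. Therefore
$\sum_{x,y}G_{xy}S_yS_x\le2\sum_xS_x^2$, which completes \eqref{S2}. Now apply
Lemmas~\ref{lem:strong} and~\ref{lem:direct} with $\ell=\log|\mathcal X|-R$.
\end{proof}

\subsection{The reliability function for random binning}
We realize one bin as the set of letters in a random word, and take the
product along that word.

\begin{lemma}\label{lem:pa}
Consider independent random binning with $M\ge2$. If $T$ is a block-diagonal
projection with $M^{-1}\sum_xT_x\le\beta\id$ and $\beta\ge1$, then
\[
\Delta\ge\frac{\Tr\rho_{XE}T}{8e\sqrt\beta}.
\]
\end{lemma}
\begin{proof}
Put $q=1/M$ and $\lambda=-\log(1-q)$, so that $q\le\lambda\le2q$ and
$\lambda\le\log2$. Give each $x\in\mathcal X$ the intensity
$\lambda_x=\lambda$. Add a padding letter $*$ with intensity
$\lambda_*=2\beta$ and test $T_*=\id-\frac\lambda{2\beta}\sum_xT_x$. With $y$
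ranging over $\mathcal X\cup\{*\}$, we then have
$\sum_y\lambda_yT_y=2\beta\id$.

Let $\Lambda=\sum_y\lambda_y$. Draw a Poisson number $L$ with mean $\Lambda$,
and then independent letters $y_1,\dots,y_L$ with law $\lambda_y/\Lambda$. The
letter counts are independent Poisson variables with means $\lambda_y$. Hence
the indicators $\xi_x$ that $x\in\mathcal X$ occurs in the word are
independent, with mean $1-e^{-\lambda}=q$. They have the same joint law as the
indicators of any one bin, so \eqref{eq:pa-error} becomes
\[
2\Delta=M\,\E\Bigl\|\sum_x(\xi_x-q)\rho_x\Bigr\|_1.
\]
With $\zeta$ as in \eqref{eq:zeta}, define the contraction
$W=(\id+\zeta T_{y_1})\cdots(\id+\zeta T_{y_L})$. Summing over all words, and
then over the words that avoid $x$, gives
\[
\E\,W=e^{-\Lambda}\sum_{l\ge0}\frac1{l!}
 \Bigl(\sum_y\lambda_y(\id+\zeta T_y)\Bigr)^l=e^{2\beta\zeta}\id,
\qquad
\E\,(1-\xi_x)W=(1-q)\,e^{2\beta\zeta}e^{-\lambda\zeta T_x}.
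\]
Since $T_x$ is a projection, it follows that
\[
\E\,(\xi_x-q)W=(1-q)\,e^{2\beta\zeta}\,(1-e^{-\lambda\zeta})\,T_x.
\]
Now $|e^{2\beta\zeta}|=e^{-1}$. The exponential series gives
$|1-e^u|\ge|u|/2$ for $|u|\le\log2$. Also $M(1-q)\lambda\ge1/2$. Therefore
\[
2\Delta\ge M\Bigl|\sum_x\Tr\rho_x\,\E\,(\xi_x-q)W\Bigr|
\ge\frac{\Tr\rho_{XE}T}{4e\sqrt\beta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the last assertion of Theorem~\ref{thm:pa}]
Use the first assertion of Lemma~\ref{lem:tests} with $\tau=\pi_X$ and
$m_n=|\mathcal X|^n/M_n$. The resulting block-diagonal projections satisfy the
hypothesis of Lemma~\ref{lem:pa}. Hence
$\limsup_n-n^{-1}\log\Delta_n\le\mathsf E(\log|\mathcal X|-R)+\varepsilon$ for
every $\varepsilon>0$, which matches \eqref{eq:pa-rel}.
\end{proof}

\section{Partial-trace decoupling}\label{sec:dec}

\subsection{Problem statement and main result}
\begin{definition}[Haar partial-trace decoupling]
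Let $A=C\otimes D$, with $c=|C|\ge2$, $k=|D|\ge1$, and $d=ck$. For a
Haar-random unitary $U$ on $A$ and a state $\rho_{AE}$, the channel and its
error are
\[
\Phi(S)=\Tr_D(USU^*),\qquad
\Delta=\frac12\E\|\Phi(\rho_{AE})-\pi_C\otimes\rho_E\|_1.
\]
\end{definition}
Let $\Delta_n$ be the error for $\rho_{AE}^{\otimes n}$, with the
factorization $A^n=C^n\otimes D^n$ and a Haar-random unitary on $A^n$.

\begin{theorem}[\cite{CGLQ}]\label{thm:dec}
For every state $\rho_{AE}$, with $c\ge2$ and $k\ge1$ as above,
\begin{equation}\label{eq:dec-strong}
\lim_{n\to\infty}-\frac1n\log(1-\Delta_n)
=\max_{0\le s\le1}(1-s)\Bigl(\log\frac ck-H_s(A|E)_\rho\Bigr).
\end{equation}
If $\rho_{AE}=\pi_A\otimes\rho_E$, then $\Delta_n=0$. Otherwise,
\begin{equation}\label{eq:dec-rel}
\lim_{n\to\infty}-\frac1n\log\Delta_n
=\max_{1\le\alpha\le2}\frac{\alpha-1}{\alpha}
 \Bigl(H_\alpha^*(A|E)_\rho-\log\frac ck\Bigr).
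\end{equation}
\end{theorem}

\subsection{The strong converse exponent}
\begin{proof}[Proof of \eqref{eq:dec-strong}]
We check Definition~\ref{def:scheme} with
\[
\cK=k\Phi,\qquad\nu=\pi_C,\qquad\tau=\pi_A,\qquad m=k^2.
\]
Here $\Psi(W)=\E\,U^*WU$, and both sides of \eqref{S1} equal
$(k/c)\,\E\Tr_A(WUSU^*)$. The operator $\cK(T)\otimes\id_D$ is the sum of the
conjugates of $UTU^*$ by the $k^2$ Weyl unitaries on $D$. It therefore
dominates $UTU^*$, and \eqref{S3} follows from \eqref{eq:monotone}.

On operators on $A$, the map $k^{-2}\Psi\circ\cK$ is the Haar twirl of the
projection $S\mapsto\Tr_D(S)\otimes\pi_D$, which has rank $c^2$. The twirl
fixes $\id$, and by Schur's lemma it acts as a scalar on traceless operators.
Its trace as a linear map is $c^2$, so this scalar is $(c^2-1)/(d^2-1)$. Hence
\begin{equation}\label{eq:twirl}
\cG(S)=\gamma\bigl(S-\cE_\tau(S)\bigr),\qquad
\gamma=\frac{1-c^{-2}}{1-d^{-2}}\in\Bigl[\frac34,1\Bigr].
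\end{equation}
This gives \eqref{S2} as in Section~\ref{sec:cs}. Now apply
Lemma~\ref{lem:strong} with $\ell=2\log k$.
\end{proof}

\subsection{The reliability function}
As in~\cite{CGLQ}, we pair the output with the centered counting observable
and apply H\"older's inequality. The moments of that observable come directly
from the invariance of Haar measure.

\begin{lemma}\label{lem:dec}
Let $T$ be a projection with $k^2\cE_\tau(T)\le\beta\id$ and $\beta\ge1$,
where $\tau=\pi_A$. For every even integer $p\ge2$,
\[
(2\Delta)^{1-1/p}\ge
\frac{|\Tr(\rho_{AE}-\pi_A\otimes\rho_E)T|}{3p\,|CE|^{1/p}\sqrt\beta}.
\]
\end{lemma}
\begin{proof}
Put
\[
\widetilde T=UTU^*,\qquad V=k^2\cE_\tau(T)=\frac kc\Tr_AT,\qquad
Y=k\Tr_D\widetilde T-V.
\]
Let $h$ and $g$ run over Hilbert--Schmidt orthonormal bases of the
self-adjoint operators on $C$ and $D$, respectively, and let $H=h\otimes g$.
Then $\sum_hhSh=\Tr_CS$ and $\sum_HHSH=\Tr_AS$ for every $S$. For a smooth
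function $F$ of $U$, write
$\partial_HF=\frac{d}{d\theta}F(e^{i\theta H}U)|_{\theta=0}$. Invariance of
Haar measure gives $\E\,\partial_HF=0$.

\emph{Derivatives.} Since $\partial_H\widetilde T=i[H,\widetilde T]$, we have
$\sum_H\partial_H^2\widetilde T=-2d\,\widetilde T+2\,\id_A\otimes\Tr_AT$.
Applying $k\Tr_D$ yields
\begin{equation}\label{eq:eigen}
\sum_H\partial_H^2Y=-2d\,Y.
\end{equation}
Expand $\widetilde T=\sum_gT_g\otimes g$, with $T_g$ self-adjoint on $CE$.
Then $\partial_{h\otimes g}Y=ik[h,T_g]$ and
$\sum_gT_g^2=\Tr_D\widetilde T^2=\Tr_D\widetilde T$. Moreover,
$(i[h,T_g])^2\le2hT_g^2h+2T_gh^2T_g$, because the difference is
$(hT_g+T_gh)^2$. Summing over $h$ and $g$ gives
\begin{equation}\label{eq:gradient}
\sum_H(\partial_HY)^2\le2k^2\bigl(\Tr_AT+c\Tr_D\widetilde T\bigr)
=2d\,(Y+2V)\le2d\,(Y+2\beta\id).
\end{equation}

\emph{Integration by parts.} If $J$ is self-adjoint and $r,s\ge0$ are integers
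with $r+s=p-2$, then $\Tr JY^rJY^s\le\Tr J^2Y^{p-2}$. To see this, diagonalize
$Y$ and use $x^ry^s+x^sy^r\le x^{p-2}+y^{p-2}$ for real $x,y$. Together with
\eqref{eq:eigen} and \eqref{eq:gradient}, this gives
\begin{align*}
2d\,\E\Tr Y^p
&=\sum_H\E\Tr\bigl[(\partial_HY)\,\partial_H(Y^{p-1})\bigr]\\
&\le(p-1)\sum_H\E\Tr\bigl[(\partial_HY)^2Y^{p-2}\bigr]
\le2d(p-1)\,\E\Tr\bigl[Y^{p-1}+2\beta Y^{p-2}\bigr].
\end{align*}
Let $u=(\E\Tr Y^p/|CE|)^{1/p}$. By Jensen's inequality,
$u^p\le p(u^{p-1}+2\beta u^{p-2})$. Hence
$u\le p+\sqrt{2p\beta}\le2p\sqrt\beta$.

\emph{Pairing.} The operator $\delta=\Phi(\rho_{AE})-\pi_C\otimes\rho_E$ is a
contraction, so $\E\Tr|\delta|^{p/(p-1)}\le2\Delta$. Since $\cL(Y)=\cG(T)$,
equations \eqref{eq:pairing} and \eqref{eq:twirl} and H\"older's inequality
give
\[
\tfrac34|\Tr(\rho_{AE}-\pi_A\otimes\rho_E)T|\le|\E\Tr\delta Y|
\le(2\Delta)^{1-1/p}|CE|^{1/p}u.
\]
Inserting the bound on $u$ proves the lemma.
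\end{proof}

\begin{proof}[Proof of \eqref{eq:dec-rel}]
Apply Lemma~\ref{lem:dec} to the projections from the second assertion of
Lemma~\ref{lem:tests}, with $\tau=\pi_A$ and $m_n=k^{2n}$. For each even $p$
and each $\varepsilon>0$, we obtain
\[
\Bigl(1-\frac1p\Bigr)\limsup_{n\to\infty}-\frac1n\log\Delta_n
\le\mathsf E(2\log k)+\varepsilon+\frac{\log|CE|}p.
\]
Let $p\to\infty$ and $\varepsilon\to0$. Together with Lemma~\ref{lem:direct},
this shows that the limit exists and equals $\mathsf E(2\log k)$. This is the
right-hand side of \eqref{eq:dec-rel}, because
$2\log k-D_\alpha^*(\rho_{AE}\|\pi_A)=H_\alpha^*(A|E)_\rho-\log(c/k)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AW02} R.~Ahlswede and A.~Winter, ``Strong converse for identification
via quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.

\bibitem{CG24} H.-C.~Cheng and L.~Gao, ``Error exponent and strong converse
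for quantum soft covering,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, 2024.

\bibitem{RK05} R.~Renner and R.~K\"onig, ``Universally composable privacy
amplification against quantum adversaries,'' in \emph{Theory of Cryptography},
2005.

\bibitem{ADJ17} A.~Anshu, V.~K.~Devabathini, and R.~Jain, ``Quantum
communication using coherent rejection sampling,'' \emph{Phys. Rev. Lett.},
vol.~119, 120506, 2017.

\bibitem{DBWR14} F.~Dupuis, M.~Berta, J.~Wullschleger, and R.~Renner,
``One-shot decoupling,'' \emph{Commun. Math. Phys.}, vol.~328, pp.~251--284,
2014.

\bibitem{CG23} H.-C.~Cheng and L.~Gao, ``Tight one-shot analysis for convex
splitting with applications in quantum information theory,''
arXiv:2304.12055, 2023.

\bibitem{Dup23} F.~Dupuis, ``Privacy amplification and decoupling without
smoothing,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023.

\bibitem{SGC22} Y.-C.~Shen, L.~Gao, and H.-C.~Cheng, ``Strong converse for
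privacy amplification against quantum side information,'' arXiv:2202.10263,
2022.

\bibitem{CDG24} H.-C.~Cheng, F.~Dupuis, and L.~Gao, ``Joint state-channel
decoupling and one-shot quantum coding theorem,'' arXiv:2409.15149, 2024.

\bibitem{YC19} S.~Yagli and P.~Cuff, ``Exact exponent for soft covering,''
\emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.

\bibitem{CGLQ} H.-C.~Cheng, L.~Gao, S.-B.~Li, and H.~Qiu, ``Exponential
analysis for trace-distance errors in quantum information theory,''
arXiv:2611.34468, 2026.

\bibitem{JX08} M.~Junge and Q.~Xu, ``Noncommutative Burkholder/Rosenthal
inequalities II: Applications,'' \emph{Israel J. Math.}, vol.~167, 2008.

\bibitem{HT16} M.~Hayashi and M.~Tomamichel, ``Correlation detection and an
operational interpretation of the R\'enyi mutual information,''
\emph{J. Math. Phys.}, vol.~57, 102201, 2016.

\bibitem{MO15} M.~Mosonyi and T.~Ogawa, ``Two approaches to obtain the strong
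converse exponent of quantum hypothesis testing for general sequences of
quantum states,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.

\bibitem{RC26} B.~Regula and H.-C.~Cheng, ``Sharp one-shot bounds and optimal
exponents of universal randomness extraction,'' arXiv:2611.33270, 2026.

\bibitem{HM07} U.~Haagerup and M.~Musat, ``On the best constants in
noncommutative Khintchine-type inequalities,'' \emph{J. Funct. Anal.},
vol.~250, 2007.

\bibitem{SZ47} R.~Salem and A.~Zygmund, ``On a theorem of Banach,''
\emph{Proc. Natl. Acad. Sci. USA}, vol.~33, 1947.

\bibitem{MJCFT14} L.~Mackey, M.~I.~Jordan, R.~Y.~Chen, B.~Farrell, and
J.~A.~Tropp, ``Matrix concentration inequalities via the method of
exchangeable pairs,'' \emph{Ann. Probab.}, vol.~42, 2014.

\bibitem{HTr21} D.~Huang and J.~A.~Tropp, ``Nonlinear matrix concentration via
semigroup methods,'' arXiv:2006.16562, 2020.

\bibitem{CP11} R.~Cerf and P.~Petit, ``A short proof of Cram\'er's theorem in
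$\mathbb R$,'' \emph{Amer. Math. Monthly}, vol.~118, 2011.

\bibitem{RT26} B.~Regula and M.~Tomamichel, ``Rethinking quantum smooth
entropies: Tight one-shot analysis of quantum privacy amplification,''
arXiv:2603.04493, 2026.

\bibitem{Wil26} M.~M.~Wilde, ``Convex splitting by binary quantum hypothesis
testing,'' arXiv:2611.25496, 2026.

\bibitem{Bei13} S.~Beigi, ``Sandwiched R\'enyi divergence satisfies data
processing inequality,'' \emph{J. Math. Phys.}, vol.~54, 122202, 2013.

\bibitem{FL13} R.~L.~Frank and E.~H.~Lieb, ``Monotonicity of a relative
R\'enyi entropy,'' \emph{J. Math. Phys.}, vol.~54, 122201, 2013.

\bibitem{HMO08} F.~Hiai, M.~Mosonyi, and T.~Ogawa, ``Error exponents in
hypothesis testing for correlated states on a spin chain,''
\emph{J. Math. Phys.}, vol.~49, 032112, 2008.

\bibitem{HN03} M.~Hayashi and H.~Nagaoka, ``General formulas for capacity of
classical-quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.

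\bibitem{Sion58} M.~Sion, ``On general minimax theorems,''
\emph{Pacific J. Math.}, vol.~8, pp.~171--176, 1958.

\end{thebibliography}
\end{document}
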